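\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\bR{\mathbb R}\def\bN{\mathbb N}\def\bP{\mathbb P}\def\bE{\mathbb E}
\def\cM{\mathcal M}\def\cN{\mathcal N}\def\cR{\mathcal R}
\def\cX{\mathcal X}\def\cF{\mathcal F}
\def\eps{\varepsilon}\def\wh{\widehat}
\newcommand{\one}{\mathbf 1}
\newcommand{\dP}{d_{\mathrm{Proh}}}
\renewcommand{\labelenumi}{\textup{(\alph{enumi})}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE\bf Qualitative robustness of law-invariant\\
risk measures without Hampel's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
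A risk estimate computed from data should react only mildly to a small change
in the law of the data. Kr\"atschmer, Schied, and Z\"ahle formalized this
requirement as $\Psi$-robustness. They showed that all law-invariant convex
risk measures on the Orlicz heart $H^\Psi$ meet it exactly when $\Psi$
satisfies the $\Delta_2$-condition. We give a short and elementary proof of
their theorem. Sufficiency comes from one convexity estimate, applied to a
pair of coupled samples, and from Markov's inequality. The argument treats all
sample sizes at once and uses no law of large numbers. Necessity is read off
from two-point distributions. The same tools give the accompanying continuity
theorem and the characterization of robustness by finiteness.

\medskip
\noindent{\bf JEL Classification} D81
\end{abstract}

\section{Introduction}

Suppose that the P\&L of a position has law $\mu$ and that its risk is measured
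by a law-invariant convex risk measure $\rho$. In practice, $\rho$ is evaluated
at the empirical distribution of $n$ observations, and one would like the law
of the resulting estimate $\wh\rho_n$ to depend continuously on $\mu$,
uniformly for large $n$. For the weak topology this is the qualitative
robustness of Hampel \cite{Hampel}, which coherent risk measures do not have;
see Cont et al.\ \cite{Cont}. Kr\"atschmer, Schied, and Z\"ahle \cite{KSZ14}
therefore let the distance between two laws also record the difference of their
$\Psi$-moments, for a Young function $\Psi$. Their main result
\cite[Theorem 2.15]{KSZ14} says that the $\Delta_2$-condition is necessary and
sufficient for every law-invariant convex risk measure on $H^\Psi$ to be robust
in this sense. Its companion \cite[Theorem 2.16]{KSZ14}, which underlies their
comparison of risk measures and their index of robustness, identifies the
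robustness of a given $\rho$ with finiteness on $H^\Psi$.

The proof of sufficiency in \cite{KSZ14} has two stages. First, automatic norm
continuity \cite{CheriditoLi,RuSha} and a Skorohod representation in Orlicz
space show that the risk is a continuous function of the law. Second, a
Hampel-type theorem \cite{KSZ12,KSZ14} turns continuity into robustness. The
second stage rests on the uniform Glivenko--Cantelli theorem for the Prohorov
metric \cite{Mizera} and on Chung's uniform law of large numbers \cite{Chung}.
The proof of necessity combines a consistency theorem, a converse Hampel
theorem, a compactness criterion, and a counterexample built from an element of
the Orlicz space outside its heart.

Both stages have been revisited. Gao and Xanthos \cite{GaoXanthos} give a short
treatment of the first by means of order convergence; see also \cite{Delbaen},
and see \cite{GMX} for the necessity of $\Delta_2$ for continuity.
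Koch-Medina and Munari \cite{KochMunari} characterize the risk measures that
have finite extensions and obtain robustness by quoting \cite{KSZ14}. The
second stage was generalized in \cite{Zaehle,KSZ17}, where robustness is again
derived from a Hampel-type theorem. Wang, Xu, and Ma \cite{WangXuMa} bound the
distance between the laws of two estimators explicitly, but under a Lipschitz
hypothesis. A general convex risk measure need not even be uniformly continuous
on bounded sets (Example \ref{example}).

The purpose of this note is to show that one can dispense with the second
stage, and that a single inequality does the work of both. We never compare
$\wh\rho_n$ with the true risk. Instead we show that $\rho(X)$ and $\rho(Y)$
are close whenever $\bE[h(X,Y)]\le1$, for an explicit function $h\ge0$. This
condition is \emph{linear} in the joint law of $(X,Y)$. So if $\bE[h(X,Y)]$ is
small, then by Markov's inequality the empirical law of $n$ copies of $(X,Y)$
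satisfies the condition with high probability, whatever $n$ is. This is
robustness. For the converse it is enough to count how often a single large
loss appears in the sample. Beyond basic measure theory, the proof uses only
the a.e.\ convergence of quantile functions under weak convergence and, for the
converse, Bernoulli's law of large numbers.

Several ingredients are borrowed. Comparing an estimator on two nearby samples
is an old idea in robust statistics; see Hampel \cite{Hampel} and the notion of
resistance in Boente et al.\ \cite{Boente}. Lemma \ref{bound lemma} and the use
of difference quotients come from the usual proof of automatic continuity; see
\cite{BiaginiFrittelli} and \cite[Theorem 1.4]{GaoXanthos}. Lemma
\ref{coupling lemma} is one implication of \cite[Theorem 3.5]{KSZ14}, which we
prove in a few lines by the argument of Pratt \cite{Pratt}. The shortfall risk
measure in our counterexample and the device of cutting a bounded piece out of
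a tail also appear in \cite{KSZ14}. Our contribution is the bound in
Proposition \ref{key} and the direct route through it and Lemma
\ref{test lemma}. The Hampel-type theorems of \cite{KSZ14} for arbitrary
statistical functionals are bypassed, not reproved.

Section \ref{results} fixes the notation and states the two theorems. Section
\ref{general} contains the basic bound and three short lemmas. The theorems are
proved in Section \ref{proofs}.

\section{Statement of main results}\label{results}

\subsection{Setup}

We work on an atomless probability space $(\Omega,\cF,\bP)$. A \emph{finite
Young function} is a continuous, convex, nondecreasing, and unbounded function
$\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$. It may vanish near the origin.
We write $\psi(x):=\Psi(|x|)$ and note that
\begin{equation}\label{split}
\Psi(x+y)\le\Psi(2x)+\Psi(2y),\qquad x,y\ge0.
\end{equation}
The \emph{Orlicz heart} $H^\Psi$ is the vector space of all random variables
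$X$ such that $\bE[\Psi(a|X|)]<\infty$ for every $a>0$. We have
$L^\infty\subset H^\Psi\subset L^1$. The \emph{$\Delta_2$-condition} asks for
constants $C,x_0>0$ with
\begin{equation}\label{Delta2}
\Psi(2x)\le C\Psi(x),\qquad x\ge x_0.
\end{equation}

Let $\cX$ be $L^\infty$ or $H^\Psi$, and let $\cM(\cX)$ be the set of laws of
its elements. A \emph{convex risk measure} is a convex map $\rho:\cX\to\bR$
that is monotone ($X\le Y$ implies $\rho(X)\ge\rho(Y)$) and cash additive
($\rho(X+s)=\rho(X)-s$ for $s\in\bR$). It is \emph{law-invariant} if $\rho(X)$
depends only on the law $\mu$ of $X$, and then we put
$\cR_\rho(\mu):=\rho(X)$. For i.i.d.\ observations $X_1,X_2,\dots$ with law
$\mu$, let
$$
\wh m_n:=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad
\wh\rho_n:=\cR_\rho(\wh m_n),\qquad
Q_n^\mu:=\text{the law of }\wh\rho_n .
$$

Weak convergence is metrized by the Prohorov distance
$$
\dP(\mu,\nu):=\inf\big\{\eps>0:\mu(B)\le\nu(B^\eps)+\eps
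\text{ for all Borel sets }B\big\},
$$
where $B^\eps$ is the closed $\eps$-neighborhood of $B$. On the set
$\cM_1^\Psi$ of laws that integrate $\psi$ we use the metric
$$
d_\Psi(\mu,\nu):=\dP(\mu,\nu)+\Big|\int\psi\,d\mu-\int\psi\,d\nu\Big|.
$$
The \emph{$\Psi$-weak topology} is generated by the maps
$\mu\mapsto\int f\,d\mu$, where $f$ is continuous and $f/(1+\psi)$ is bounded.
These test functions include $\psi$ and all bounded continuous functions, so
every $d_\Psi$-continuous functional is $\Psi$-weakly continuous.

\subsection{Qualitative robustness}

The following notion is that of \cite[Definitions 2.11--2.13]{KSZ14}.

\begin{definition}\label{def robust}
A set $\cN\subset\cM_1^\Psi$ is \emph{uniformly $\psi$-integrating} if
$\sup_{\nu\in\cN}\int_{\{\psi\ge M\}}\psi\,d\nu\to0$ as $M\to\infty$. The
functional $\cR_\rho$ is \emph{$\Psi$-robust on} $\cM\subset\cM_1^\Psi$ if, for
every uniformly $\psi$-integrating $\cN\subset\cM$, every $\mu\in\cN$, and
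every $\eps>0$, there are $\delta>0$ and $n_0\in\bN$ such that
$$
\nu\in\cN,\quad d_\Psi(\mu,\nu)\le\delta,\quad n\ge n_0
\qquad\Longrightarrow\qquad \dP(Q_n^\mu,Q_n^\nu)\le\eps .
$$
\end{definition}

In the next theorem, (a)$\Leftrightarrow$(b) is \cite[Theorem 2.15]{KSZ14} and
(b)$\Leftrightarrow$(c) is \cite[Theorem 2.8]{KSZ14}.

\begin{theorem}\label{main}
Let $\Psi$ be a finite Young function. Then {\rm(a)--(c)} are equivalent.
\begin{enumerate}
\item $\cR_\rho$ is $\Psi$-robust on $\cM(H^\Psi)$ whenever $\rho$ is a
law-invariant convex risk measure on $H^\Psi$.
\item The $\Delta_2$-condition \eqref{Delta2} holds.
\item $\cR_\rho$ is $\Psi$-weakly continuous on $\cM(H^\Psi)$ for every such
$\rho$.
\end{enumerate}
Under these conditions, for every such $\rho$ and all
$\mu,\nu_1,\nu_2,\ldots\in\cM(H^\Psi)$,
\begin{equation}\label{equi}
d_\Psi(\mu,\nu_j)\longrightarrow0\qquad\Longrightarrow\qquad
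\sup_{n\ge1}\dP\big(Q_n^\mu,Q_n^{\nu_j}\big)\longrightarrow0 .
\end{equation}
\end{theorem}

Property \eqref{equi} says that in Definition \ref{def robust} one can take
$n_0=1$ and choose $\delta$ independently of $\cN$. It can also be extracted
from (c) and the refined Hampel theorems in \cite{Zaehle} and
\cite[Theorem 2.6]{KSZ17}. Here it is what the proof gives first.

Now let $\rho$ be a law-invariant convex risk measure on $L^\infty$. By
\cite{FilipovicSvindland,Svindland}, it has a unique extension
$\overline\rho:L^1\to\bR\cup\{+\infty\}$ that is law-invariant, convex,
monotone, and lower semicontinuous for the $L^1$-norm. This fact is needed only
to formulate the second result, which is \cite[Theorem 2.16]{KSZ14}.

\begin{theorem}\label{finite}
Let $\rho$ be a law-invariant convex risk measure on $L^\infty$, and let $\Psi$
be a finite Young function with \eqref{Delta2}. Then {\rm(a)--(c)} are
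equivalent.
\begin{enumerate}
\item $\cR_{\overline\rho}$ is $\Psi$-robust on $\cM_1^\Psi$.
\item $\cR_\rho$ is $\Psi$-robust on $\cM(L^\infty)$.
\item $\overline\rho(X)<\infty$ for all $X\in H^\Psi$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{cash}
None of the proofs below uses cash additivity. They therefore also cover the
cash-coercive risk measures of \cite[Remark 2.1]{KSZ14}.
\hfill$\diamondsuit$
\end{remark}

\begin{example}\label{example}
Consider $\rho(X):=\inf\{s:\bE[(-X-s)^+]\le1\}$ on $L^1$. For $b\ge n$, the
sample $(-b,0,\dots,0)$ of size $n$ gives $\wh\rho_n=b-n$. The samples with
$b=n$ and $b=n+\sqrt n$ have mean absolute value at most $2$ and mean absolute
difference $1/\sqrt n$, yet their estimates differ by $\sqrt n$. So a moment
bound on two nearby samples does not make their estimates close. This is the
reason for the truncation level $M$ in Proposition \ref{key}.
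\hfill$\diamondsuit$
\end{example}

\section{Some general results}\label{general}

Throughout, $\Psi$ is a finite Young function. The $\Delta_2$-condition is
assumed only in Lemma \ref{coupling lemma}.

\subsection{A bound for all sample sizes}

\begin{lemma}\label{bound lemma}
If $\rho:H^\Psi\to\bR$ is monotone, then there is $c>0$ such that
$\rho(-Z)\le c$ for every nonnegative $Z\in H^\Psi$ with $\bE[\Psi(cZ)]\le1$.
\end{lemma}

\begin{proof}
Otherwise there are nonnegative $Z_j\in H^\Psi$ with $\bE[\Psi(2^jZ_j)]\le1$
and $\rho(-Z_j)>2^j$. Let $Z:=\sup_jZ_j$. For each $a>0$,
$$
\bE[\Psi(aZ)]\le\sum_{j}\bE[\Psi(aZ_j)]<\infty,
$$
because all terms are finite and, by convexity, the $j$th term is at most
$a2^{-j}$ once $2^j\ge a$. Hence $Z$ is a.s.\ finite and belongs to $H^\Psi$.
But $\rho(-Z)\ge\rho(-Z_j)>2^j$ for all $j$, which is impossible.
\end{proof}

\begin{proposition}\label{key}
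Let $\rho:H^\Psi\to\bR$ be monotone, convex, and law-invariant, with
$\rho(0)=0$. Take $c$ from Lemma \ref{bound lemma}, fix $M\ge0$ and $k\ge1$,
and put
$$
h(x,y):=\Psi\big(4c(|x|-M)^+\big)+\Psi\big(4ck|x-y|\big),\qquad
\eta:=\frac{\rho(-2M)+c}{k}.
$$
Let $X,Y\in H^\Psi$ have laws $\mu,\nu$.
\begin{enumerate}
\item If $\bE[h(X,Y)]\le1$, then $|\rho(X)-\rho(Y)|\le\eta$.
\item For every $n\ge1$ we have
$\dP(Q_n^\mu,Q_n^\nu)\le\max\{\eta,\,\bE[h(X,Y)]\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $Z:=(|X|-M)^++k|X-Y|$. By \eqref{split} we have $\Psi(2cZ)\le h(X,Y)$,
and so $\rho(-2Z)\le c$. For $|t|\le k$, the random variable $V_t:=X+t(Y-X)$
satisfies $|V_t|\le M+Z$. Hence
$$
\rho(\pm V_t)\le\rho(-M-Z)\le\tfrac12\rho(-2M)+\tfrac12\rho(-2Z)
\le\tfrac12k\eta .
$$
Since also $\rho(V_t)+\rho(-V_t)\ge2\rho(0)=0$, the convex function
$f(t):=\rho(V_t)$ satisfies $|f|\le k\eta/2$ on $[-k,k]$. Comparing difference
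quotients, we get
$$
-\eta\le\frac{f(0)-f(-k)}k\le f(1)-f(0)\le\frac{f(k)-f(0)}k\le\eta .
$$

(b) Partition $\Omega$ into events $A_1,\dots,A_n$ of probability $1/n$. For
$x\in\bR^n$ let
$$
r_n(x):=\cR_\rho\Big(\frac1n\sum_{i=1}^n\delta_{x_i}\Big)
=\rho\Big(\sum_{i=1}^nx_i\one_{A_i}\Big).
$$
This function is convex, hence continuous. Part (a), applied to
$\sum_ix_i\one_{A_i}$ and $\sum_iy_i\one_{A_i}$, shows that
$|r_n(x)-r_n(y)|\le\eta$ whenever $\frac1n\sum_ih(x_i,y_i)\le1$. Now take
independent copies $(X_i,Y_i)$ of the pair $(X,Y)$. Then
$S:=r_n(X_1,\dots,X_n)$ and $T:=r_n(Y_1,\dots,Y_n)$ have laws $Q_n^\mu$ and
$Q_n^\nu$, and Markov's inequality gives
$$
\bP\big[\,|S-T|>\eta\,\big]
\le\bP\Big[\,\frac1n\sum_{i=1}^nh(X_i,Y_i)>1\,\Big]\le\bE[h(X,Y)].
$$
Thus $Q_n^\mu(B)\le Q_n^\nu(B^\eta)+\bE[h(X,Y)]$ for every Borel set $B$.
\end{proof}

\subsection{The quantile coupling}

Fix a random variable $U$ that is uniform on $(0,1)$, and write $q_\mu$ for the
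left-continuous quantile function of $\mu$, so that $q_\mu(U)$ has law $\mu$.
We use the textbook fact that weak convergence $\nu_j\to\mu$ implies
$q_{\nu_j}\to q_\mu$ at all continuity points of $q_\mu$, hence almost
everywhere \cite[Lemma 21.2]{vdV}.

\begin{lemma}\label{coupling lemma}
Assume \eqref{Delta2}. Let $\mu,\nu_j\in\cM_1^\Psi$ satisfy
$d_\Psi(\mu,\nu_j)\to0$, and put $X:=q_\mu(U)$ and $Y_j:=q_{\nu_j}(U)$. Then
$\bE[\Psi(a|X-Y_j|)]\to0$ for every $a>0$.
\end{lemma}

\begin{proof}
We have $\Psi(2x)\le C\Psi(x)+\Psi(2x_0)$ for all $x\ge0$. By iteration, there
is $K=K(a)$ such that
\begin{equation}\label{growth}
\Psi(2ax)\le K\big(1+\Psi(x)\big),\qquad x\ge0.
\end{equation}
Together with \eqref{split}, this gives
$$
D_j:=\Psi(a|X-Y_j|)\le K\big(2+\psi(X)+\psi(Y_j)\big)=:G_j .
$$
Almost surely, $D_j\to0$ and $G_j\to G:=2K(1+\psi(X))$. Moreover,
$\bE[G_j]\to\bE[G]<\infty$ by the definition of $d_\Psi$. Fatou's lemma for
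$G_j-D_j$ now yields $\bE[G]\le\bE[G]-\limsup_j\bE[D_j]$.
\end{proof}

\subsection{Testing robustness at a Dirac measure}

\begin{lemma}\label{test lemma}
Suppose that $\cR_\rho$ is $\Psi$-robust on $\cM(L^\infty)$. Let $\nu_j$ be
finitely supported laws with $\nu_j(\{0\})\to1$ and $\int\psi\,d\nu_j\to0$.
Then for all large $j$ there is a law $m_j$, with the same support as $\nu_j$,
such that
$$
m_j\ge\tfrac12\nu_j\qquad\text{and}\qquad\cR_\rho(m_j)\le\rho(0)+1 .
$$
\end{lemma}

\begin{proof}
The set $\{\delta_0,\nu_1,\nu_2,\dots\}$ is uniformly $\psi$-integrating,
because $\int\psi\,d\nu_j\to0$ and each $\nu_j$ has finite support. Also,
$d_\Psi(\delta_0,\nu_j)\to0$ and $Q_n^{\delta_0}=\delta_{\rho(0)}$. So there
are $j_0,n_0$ such that $\dP(\delta_{\rho(0)},Q_n^{\nu_j})<1/2$ for $j\ge j_0$
and $n\ge n_0$. Fix $j\ge j_0$ and sample from $\nu_j$. For $n\ge n_0$, the
event $\{\wh\rho_n\le\rho(0)+1\}$ then has probability at least $1/2$. The
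probability of $\{\wh m_n\ge\nu_j/2\}$ tends to $1$, by Bernoulli's law of
large numbers for each of the finitely many atoms. For large $n$ the
intersection of these events thus has positive probability, and we let $m_j$ be
a value that $\wh m_n$ takes on it with positive probability.
\end{proof}

\section{Proofs of the results from Section \ref{results}}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Suppose that {\rm(b)} holds.} Subtracting a constant, we may assume
$\rho(0)=0$. Let $d_\Psi(\mu,\nu_j)\to0$ in $\cM(H^\Psi)$, take $X$ and $Y_j$
as in Lemma \ref{coupling lemma}, and let $\eps\in(0,1)$. In Proposition
\ref{key}, first choose $M$ such that $\bE[\Psi(4c(|X|-M)^+)]\le\eps/2$, which
is possible by dominated convergence. Then choose $k$ such that $\eta\le\eps$.
By Lemma \ref{coupling lemma} we have $\bE[h(X,Y_j)]\le\eps$ for all large $j$.
For these $j$, the two parts of the proposition give
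$$
|\cR_\rho(\mu)-\cR_\rho(\nu_j)|\le\eps\qquad\text{and}\qquad
\sup_{n\ge1}\dP\big(Q_n^\mu,Q_n^{\nu_j}\big)\le\eps .
$$
This proves (c) and \eqref{equi}, and \eqref{equi} implies (a).

\emph{Suppose that {\rm(b)} fails.} Consider the shortfall risk measure
\cite{FoellmerSchied}
$$
\rho(X):=\inf\big\{s\in\bR:\bE\big[\Psi\big(4(-X-s)^+\big)\big]\le1\big\},
\qquad X\in H^\Psi .
$$
It is finite, because the expectation tends to $0$ as $s\to\infty$ and to
$\infty$ as $s\to-\infty$. It is convex, because the expectation is convex in
$(X,s)$. Monotonicity, cash additivity, and law invariance are evident.

Choose $x_j\ge j$ with $\Psi(2x_j)\ge\max\{j\Psi(x_j),4\}$, and put
$$
p_j:=\frac4{\Psi(2x_j)},\qquad \nu_j:=(1-p_j)\delta_0+p_j\delta_{-x_j}.
$$
Then $p_j\to0$ and $\int\psi\,d\nu_j=p_j\Psi(x_j)\le4/j$. If $m$ is a finitely
supported law with $m\ge\nu_j/2$, then for every $s\le x_j/2$,
$$
\int\Psi\big(4(-x-s)^+\big)\,m(dx)\ge\tfrac12p_j\Psi(2x_j)=2 .
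$$
Hence $\cR_\rho(m)\ge x_j/2\ge j/2$. By Lemma \ref{test lemma}, $\cR_\rho$ is
not $\Psi$-robust even on $\cM(L^\infty)$, so (a) fails. The choice $m=\nu_j$
gives $\cR_\rho(\nu_j)\to\infty$. On the other hand, $\nu_j\to\delta_0$
$\Psi$-weakly, since $\int f\,d\nu_j-f(0)=p_j(f(-x_j)-f(0))\to0$ whenever
$f/(1+\psi)$ is bounded. So (c) fails as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
(c)$\Rightarrow$(a): By \eqref{growth} we have $\cM_1^\Psi=\cM(H^\Psi)$. On
$H^\Psi$, the map $\overline\rho$ is finite, monotone, convex, and
law-invariant. The first part of the preceding proof therefore applies to it.

(a)$\Rightarrow$(b): This is a restriction to a smaller set of laws.

(b)$\Rightarrow$(c): Suppose that $\overline\rho(X)=\infty$ for some
$X\in H^\Psi$, and let $Y:=\lceil|X|\rceil\in H^\Psi$. For $j\in\bN$ we have
$X\ge-j-Y\one_{\{Y>j\}}$, so monotonicity and convexity force
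$\overline\rho(-2Y\one_{\{Y>j\}})=\infty$. By lower semicontinuity, there is
$a_j<\infty$ such that
$$
W_j:=-4Y\one_{\{j<Y\le a_j\}}\qquad\text{satisfies}\qquad\rho(W_j/2)\ge j .
$$
The law $\nu_j$ of $W_j$ has finite support in $(-\infty,0]$. Moreover,
$\nu_j(\{0\})\to1$, and $\int\psi\,d\nu_j\to0$ by dominated convergence. For
large $j$, take $m_j$ from Lemma \ref{test lemma}.

Choose an event $A$ that contains exactly half of the probability of each level
set of $W_j$. Then $W_j\one_A$ and $W_j\one_{A^c}$ have the same law. The
measure $m_j-\nu_j/2$ is nonnegative, is carried by finitely many points of
$(-\infty,0]$, and has mass $1/2=\bP[A^c]$. Hence there is a random variable
$V$ with law $m_j$ such that $V=W_j$ on $A$ and $V\le0$ on $A^c$. In particular
$V\le W_j\one_A$, and so
\begin{align*}
j\le\rho(W_j/2)&\le\tfrac12\rho(W_j\one_A)+\tfrac12\rho(W_j\one_{A^c})\\
&=\rho(W_j\one_A)\le\rho(V)=\cR_\rho(m_j)\le\rho(0)+1 .
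\end{align*}
This is false for large $j$.
\end{proof}

\begin{remark}
Let $\Psi$ be any finite Young function. Suppose that $\nu_j\to\mu$ weakly in
$\cM(H^\Psi)$ and that
$\int\Psi(l|x|)\,\nu_j(dx)\to\int\Psi(l|x|)\,\mu(dx)$ for every $l\in\bN$. Then
the proof of Lemma \ref{coupling lemma} works without \eqref{Delta2}, with
$G_j:=\Psi(l|X|)+\Psi(l|Y_j|)$ for an integer $l\ge2a$. As in the proof of
Theorem \ref{main}, we get $\cR_\rho(\nu_j)\to\cR_\rho(\mu)$ and
$\sup_n\dP(Q_n^\mu,Q_n^{\nu_j})\to0$ for every law-invariant convex risk
measure on $H^\Psi$. The first conclusion is \cite[Theorem 4.16]{KSZ17}. By
Birkhoff's theorem, the empirical distributions of a stationary ergodic
sequence with marginal $\mu$ almost surely satisfy the hypothesis. So the
consistency result \cite[Theorem 2.6]{KSZ14}, which is an input to the original
proof, also follows.
\hfill$\diamondsuit$
\end{remark}

\small
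\begin{thebibliography}{99}

\bibitem{BiaginiFrittelli} Biagini, S., Frittelli, M.: On the extension of the
Namioka--Klee theorem and on the Fatou property for risk measures. In:
Optimality and Risk: Modern Trends in Mathematical Finance, pp.~1--28.
Springer, Berlin (2009).

\bibitem{Boente} Boente, G., Fraiman, R., Yohai, V.J.: Qualitative robustness
for stochastic processes. Annals of Statistics {\bf 15}, 1293--1312 (1987).

\bibitem{CheriditoLi} Cheridito, P., Li, T.: Risk measures on Orlicz hearts.
Mathematical Finance {\bf 19}, 189--214 (2009).

\bibitem{Chung} Chung, K.L.: The strong law of large numbers. In: Proceedings
of the Second Berkeley Symposium on Mathematical Statistics and Probability,
pp.~341--352. University of California Press (1951).

\bibitem{Cont} Cont, R., Deguest, R., Scandolo, G.: Robustness and sensitivity
analysis of risk measurement procedures. Quantitative Finance {\bf 10},
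593--606 (2010).

\bibitem{Delbaen} Delbaen, F.: Law of large numbers for risk measures.
arXiv:2109.10612 (2021).

\bibitem{FilipovicSvindland} Filipovi\'c, D., Svindland, G.: The canonical
model space for law-invariant convex risk measures is $L^1$. Mathematical
Finance {\bf 22}, 585--589 (2012).

\bibitem{FoellmerSchied} F\"ollmer, H., Schied, A.: Convex measures of risk and
trading constraints. Finance and Stochastics {\bf 6}, 429--447 (2002).

\bibitem{GMX} Gao, N., Munari, C., Xanthos, F.: Stability properties of
Haezendonck--Goovaerts premium principles. Insurance: Mathematics and Economics
{\bf 94}, 94--99 (2020).

\bibitem{GaoXanthos} Gao, N., Xanthos, F.: A note on continuity and asymptotic
consistency of measures of risk and variability. arXiv:2405.09766 (2024).

\bibitem{Hampel} Hampel, F.R.: A general qualitative definition of robustness.
Annals of Mathematical Statistics {\bf 42}, 1887--1896 (1971).

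\bibitem{KochMunari} Koch-Medina, P., Munari, C.: Law-invariant risk measures:
extension properties and qualitative robustness. arXiv:1401.3121 (2014).

\bibitem{KSZ12} Kr\"atschmer, V., Schied, A., Z\"ahle, H.: Qualitative and
infinitesimal robustness of tail-dependent statistical functionals. Journal of
Multivariate Analysis {\bf 103}, 35--47 (2012).

\bibitem{KSZ14} Kr\"atschmer, V., Schied, A., Z\"ahle, H.: Comparative and
qualitative robustness for law-invariant risk measures. Finance and Stochastics
{\bf 18}, 271--295 (2014). Numbering as in arXiv:1204.2458.

\bibitem{KSZ17} Kr\"atschmer, V., Schied, A., Z\"ahle, H.: Domains of weak
continuity of statistical functionals with a view toward robust statistics.
Journal of Multivariate Analysis {\bf 158}, 1--19 (2017). Numbering as in
arXiv:1511.08677.

\bibitem{Mizera} Mizera, I.: Qualitative robustness and weak continuity: the
extreme unction. In: Nonparametrics and Robustness in Modern Statistical
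Inference and Time Series Analysis, pp.~169--181. Institute of Mathematical
Statistics, Beachwood (2010).

\bibitem{Pratt} Pratt, J.W.: On interchanging limits and integrals. Annals of
Mathematical Statistics {\bf 31}, 74--77 (1960).

\bibitem{RuSha} Ruszczy\'nski, A., Shapiro, A.: Optimization of convex risk
functions. Mathematics of Operations Research {\bf 31}, 433--452 (2006).

\bibitem{Svindland} Svindland, G.: Continuity properties of law-invariant
(quasi-)convex risk functions on $L^\infty$. Mathematics and Financial
Economics {\bf 3}, 39--43 (2010).

\bibitem{vdV} van der Vaart, A.W.: Asymptotic Statistics. Cambridge University
Press, Cambridge (1998).

\bibitem{WangXuMa} Wang, W., Xu, H., Ma, T.: Quantitative statistical
robustness for tail-dependent law invariant risk measures. arXiv:2006.15491
(2020).

\bibitem{Zaehle} Z\"ahle, H.: A definition of qualitative robustness for
general point estimators, and examples. arXiv:1406.7711 (2014).

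\end{thebibliography}
\end{document}
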